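# Tractability of Multi-Objective Soft Constraints Is Undecidable unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

When costs are rational numbers, every finite language of soft constraints over a finite domain is either tractable or NP-hard, and an algebraic test determines which. In this paper we consider the most familiar *partially* ordered costs: integer vectors of a fixed length, added and compared co-ordinatewise.

We show that, assuming FPT ≠ W[1], these languages have no effective classification. There is a constant $d_0$ such that tractability of finite languages with $d_0$ objectives, over arbitrary finite domains, is undecidable, and in fact $\Sigma^0_2$-complete. Under the same assumption, some of these languages are neither tractable nor NP-hard, and for every computable, non-decreasing, unbounded $f$ some intractable language can be solved in time $n^{O(f(n))}$. The languages we construct consist of unary cost functions and a single binary one. Assuming the Exponential Time Hypothesis, the dichotomy already fails for two objectives and three domain values.

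**Keywords:** soft constraints, semiring-based constraints, Pareto optimisation, tractability, undecidability.

## 1 Introduction

A soft constraint assigns a cost to each combination of values for some variables. Cohen, Cooper, Jeavons and Krokhin [7] began the systematic study of how the available cost functions determine the complexity of minimising the total cost. They introduced *multimorphisms* as finite certificates of tractability, and classified all Boolean languages.

For rational costs this programme is now complete. Thapper and Živný classified the finite-valued languages [24]. The general case follows from the work of Kozik and Ochremiak [14] and of Kolmogorov, Krokhin and Rolínek [13], together with the dichotomy for crisp constraints [5, 25]. Every finite language is tractable or NP-hard, and the criterion is decidable [12].

Soft constraints were also designed for problems with several incomparable criteria, and the semiring-based framework [2] allows partially ordered costs for this purpose. The concluding section of [7] asks whether multimorphisms can describe tractable languages in that setting too. The basic case is that of a fixed number of additive objectives.

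**Example 1.1** Two teams must complete a collection of jobs. Job $v$ requires $2w_v$ units of work, and can be given to either team or shared equally. Certain pairs of jobs interfere: if both are shared, then each team loses one further unit. We ask whether both teams can meet their deadlines.

To model this, let $x\in\{0,1,2\}$ be the number of halves of a job given to the first team, and define

$$\phi(x)=\langle x,\,2-x\rangle,\qquad \nu(x,x')=\begin{cases}\langle1,1\rangle&\text{if }x=x'=1\\ \langle0,0\rangle&\text{otherwise.}\end{cases}$$

We impose $w_v$ copies of $\phi$ on each job $v$, and $\nu$ on each interfering pair. □

We show below that this problem can be solved in time $n^{O(\log n)}$, and that this is optimal under the Exponential Time Hypothesis, ETH (Theorem 3.2). Under ETH it is therefore neither tractable nor NP-hard.

One might still hope to identify the tractable languages. Our main result is that this cannot be done effectively. Assuming FPT ≠ W[1], tractability is $\Sigma^0_2$-complete for finite languages with a certain fixed number of objectives, where the finite domain is given as part of the language (Theorem 8.1). Hence neither the tractable nor the intractable languages are recursively enumerable. Multimorphisms may describe particular tractable classes, but no effective list of multimorphisms, or of other finitely checkable certificates, describes them all. The same construction gives languages whose running time exceeds a polynomial by an arbitrarily small computable margin.

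The closest earlier classification that we know of is due to Bulatov and Marx [6]. They proved a dichotomy for crisp constraints when the number of occurrences of every value is prescribed. Brakensiek, Gopi and Guruswami [4] studied Boolean languages with a global modular constraint, and obtained superpolynomial lower bounds under ETH. Bodirsky and Grohe [3] found constraint problems of intermediate complexity using infinite domains or restricted classes of instances. Undecidability is known for the applicability of particular algorithms to promise problems [16], and has recently been reported for the tractability of planar counting problems [26]. In our setting both the domain and the language are finite, and there is no promise or structural restriction on instances.

The source of undecidability is the arithmetic of repeated constraints. Our languages have one special value, $\star$, and an instance is easy once we know which variables take it. The multiplicities of the unary constraints on a variable encode a proposed solution to a Diophantine problem. If the proposal is wrong, and many variables have similar multiplicities, then $\star$ can be replaced at no cost. If it is right, then $\star$ can be used to select vertices in a graph. The main difficulty is that the language cannot force an instance to have any intended form, so the algorithm must handle every pattern of multiplicities.

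Sections 4 to 6 construct and analyse the languages, and Section 7 supplies the arithmetic. There we adapt the use of canonical heights by Garcia-Fritz, Pasten and Vidaux [10], and the use of divisibility of denominators found in [20]. Recent preprints on Hilbert's tenth problem over the rationals [1, 19] suggest another route to that step, but our proof does not depend on them.

## 2 Definitions

We write $\mathbb N=\{0,1,2,\dots\}$, and $\operatorname{den}(x)$ for the denominator of a rational number $x$ in lowest terms. Logarithms are to base 2. Vectors are compared co-ordinatewise, and $\mathbf 1$ is the all-ones vector.

**Definition 2.1** A **language with $d$ objectives** over a finite set $D$ is a finite set $\Gamma$ of functions $\phi:D^m\to\mathbb Z^d$, where the arity $m$ may depend on $\phi$.

An **instance** consists of a finite set of variables and a list of constraints, possibly with repetitions. Each constraint applies a function in $\Gamma$ to a tuple of variables. The **cost** of an assignment is the sum of the values of the constraints. The **size** $n$ of the instance is the number of variables plus the number of constraints; we assume $n\ge2$.

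**Definition 2.2** The problem $\mathrm{Pareto}(\Gamma)$ is to decide, given an instance and a **budget** $b\in\mathbb Z^d$, whether some assignment has cost at most $b$. We call $\Gamma$ **tractable** if this problem is in P, and **NP-hard** if this problem is NP-hard.

As in [7], weights are expressed by repeating constraints. Every cost therefore has entries of size $O(n)$, and we may assume the same of $b$. It follows that $\mathrm{Pareto}(\Gamma)$ is polynomial-time equivalent to listing all minimal costs.

Adding a constant vector to a cost function does not affect complexity, so all our results also hold for costs in $\mathbb N^d$. These costs belong to the framework of [2]: take the semiring of upward-closed subsets of $\mathbb N^d$, under union and Minkowski sum.

**Lemma 2.3** *Let $\Gamma$ be fixed. Instances with only unary constraints can be solved in polynomial time, even if each variable is restricted to a given subset of $D$.*

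**Proof:** Process the variables one at a time, maintaining the set of achievable partial costs. This set has $O(n^d)$ elements. □

In MULTICOLOURED INDEPENDENT SET we are given a graph whose vertices are partitioned into classes $V_1,\dots,V_k$, and we seek an independent set with one vertex in each class. We call $\Gamma$ **W[1]-hard** if this problem reduces to $\mathrm{Pareto}(\Gamma)$ in time bounded by a computable function of $k$ times a polynomial in the size of the graph. If FPT ≠ W[1], then such a language is not tractable [8].

ETH implies FPT ≠ W[1]. It also implies that 3-colourability of graphs with $m$ vertices cannot be decided in time $2^{o(m)}$ [8, 11].

## 3 A Language of Intermediate Complexity

We first analyse Example 1.1, which shows the general mechanism in a simple form. The next lemma, and the pigeonhole argument after it, follow ideas of Eisenbrand and Shmonin [9].

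**Lemma 3.1** *Let $\omega_i=k2^k+2^{i-1}$ for $1\le i\le k$, and let $\omega=\sum_i\omega_i$. If $c_1,\dots,c_k\in\mathbb N$ and $\sum_ic_i\omega_i=\omega$, then every $c_i$ equals 1.*

**Proof:** We have $\omega=k^22^k+2^k-1$. A sum of more than $k$ of the weights is at least $(k+1)k2^k>\omega$. A sum of fewer than $k$ is at most $(k-1)(k2^k+2^{k-1})<\omega$.

Hence $\sum_ic_i=k$ and $\sum_ic_i2^{i-1}=2^k-1$. If some $c_i\ge2$, then repeatedly merging equal powers expresses $2^k-1$ as a sum of fewer than $k$ distinct powers of two, which is impossible. □

**Theorem 3.2** *Let $\Gamma=\{\phi,\nu\}$ be the language of Example 1.1.*

1. *$\mathrm{Pareto}(\Gamma)$ can be solved in time $n^{O(\log n)}$.*
2. *Assuming ETH, it cannot be solved in time $n^{o(\log n)}$, and it is not NP-hard.*

**Proof:**

1. Let the weight of a variable be the number of copies of $\phi$ imposed on it. Among the assignments within budget, choose one for which the set $U$ of variables with value 1 is minimal.

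   Suppose two distinct subsets of $U$ have equal total weight. Remove their common part, and give the value 0 to one subset and 2 to the other. This preserves the unary cost, does not increase the binary cost, and makes $U$ smaller, a contradiction. Hence $2^{|U|}\le n+1$.

   We try all sets $U$ of at most this size. The binary cost is determined by $U$, so Lemma 2.3 completes the algorithm.

2. Given a graph with classes $V_1,\dots,V_k$, impose $\omega_i$ copies of $\phi$ on each vertex in $V_i$, and $\nu$ on each edge. Let $W$ be the total number of copies of $\phi$, and take the budget $\langle\omega,2W-\omega\rangle$.

   The two unary costs always sum to $2W$. So an assignment is within budget exactly when its binary cost is zero and its first objective equals $\omega$. By Lemma 3.1, the latter means that each class has one vertex with value 1 and all others with value 0. Hence the budget can be met exactly when there is a multicoloured independent set.

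   Now take a graph with $m$ vertices to be 3-coloured. Divide its vertices into $k=\lceil\sqrt m\,\rceil$ groups of size at most $k$. Let $V_i$ consist of the proper colourings of group $i$, and join colourings which conflict. The resulting instance has size $2^{O(\sqrt m)}$, so time $n^{o(\log n)}$ would contradict ETH. By part 1, NP-hardness would put all of NP in quasi-polynomial time, which also contradicts ETH. □

## 4 Gap Systems and Their Languages

We now introduce the arithmetic problems that our languages will encode.

**Definition 4.1** A **gap system** $S$ has finitely many unknowns ranging over the positive reals, including two distinguished unknowns $\kappa$ and $\varepsilon$. It consists of:

- finitely many strict polynomial inequalities with integer coefficients, including $\kappa>1$;
- finitely many **gap conditions** $\langle\xi,\delta\rangle$, where $\xi$ and $\delta$ are unknowns. Such a condition says that there are no $m_1,m_2\in\mathbb N$ with
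$$m_1+m_2\le1/\varepsilon\quad\text{and}\quad\delta\le m_1\xi-m_2\le2\delta .$$

A solution is **$k$-robust**, for an integer $k\ge1$, if it is rational, $\kappa>2k$, and $3k\delta\operatorname{den}(\xi)\le1$ for every gap condition $\langle\xi,\delta\rangle$.

We write $K_S(n)$ for the supremum of 2 and the values of $\kappa$ in solutions whose unknowns are all at most $n/2$.

Note that $3k\delta\operatorname{den}(\xi)\le1$ implies the gap condition, because $m_1\xi-m_2$ is a multiple of $1/\operatorname{den}(\xi)$.

**Theorem 4.2** *From a gap system $S$ with $r$ unknowns and $r'$ gap conditions one can compute a language $\Gamma_S$ with $4r+3r'+11$ objectives, consisting of unary functions and one binary function, with the following properties.*

1. *If $S$ has a $k$-robust solution for every $k$, then $\Gamma_S$ is W[1]-hard.*
2. *$\mathrm{Pareto}(\Gamma_S)$ can be solved in time $n^{O(K_S(n)\log K_S(n))}$, where the implied constant depends on $S$.*

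We construct $\Gamma_S$ in this section, and prove the two properties in Sections 5 and 6.

### 4.1 Parameters

Let $\Delta$ be the largest degree of an inequality in $S$. The **main parameters** are $e$, a parameter $z_\zeta$ for each unknown $\zeta$, and parameters $l_\mu,u_\mu$ for each non-constant monomial $\mu$ of degree at most $\Delta$. For the constant monomial we put $l_1=u_1=e$.

A **ratio condition** $A<B$, where $A$ and $B$ are sets of fractions of parameters, says that every fraction in $A$ is smaller than every fraction in $B$. For each unknown $\zeta$ we take two ratio conditions:

$$\{l_{\mu\zeta}/l_\mu\mid\deg\mu<\Delta\}<\{z_\zeta/e\},\qquad\{z_\zeta/e\}<\{u_{\mu\zeta}/u_\mu\mid\deg\mu<\Delta\}.$$

We write each inequality of $S$ as $\sum_\mu a_\mu\mu>\sum_\mu b_\mu\mu$, with $a_\mu,b_\mu\in\mathbb N$, and associate with it the **linear condition**

$$\sum_\mu a_\mu l_\mu-\sum_\mu b_\mu u_\mu>0.$$

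All of these conditions are preserved when the main parameters are multiplied by a common positive factor.

**Lemma 4.3** *If positive values of the main parameters satisfy the ratio and linear conditions, then the values $\zeta=z_\zeta/e$ satisfy the inequalities of $S$. Every positive rational solution of those inequalities arises in this way from positive integer values.*

**Proof:** By induction on the degree, the ratio conditions give $l_\mu/e\le\mu\le u_\mu/e$. This proves the first statement.

For the second, put $z_\zeta=\zeta e$, $l_\mu=(1-\gamma)^{\deg\mu}\mu e$ and $u_\mu=(1+\gamma)^{\deg\mu}\mu e$, where $\gamma>0$ is a sufficiently small rational. Then choose $e$ to clear denominators. □

We add three further parameters $y,\sigma,\tau$. We write $Y$ for the sum of the main parameters, and $E$ for $z_\kappa$. A **weight** is a vector assigning a number in $\mathbb N$ to every parameter.

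### 4.2 Tests

**Definition 4.4** A **test** of dimension $t$ consists of a finite set of **options** and a finite set of **moves**. Each of these is a linear map, with integer coefficients, from weights to $\mathbb Z^t$.

Options and moves belonging to different tests are regarded as distinct. We use the following tests.

- The **sign test** has dimension 1 and no moves. Its options are $\sigma$, $\tau-2\sigma$, $y$, the forms $\pi-y$ for all main parameters $\pi$, and the left-hand sides of the linear conditions.
- The **interval test** has no moves, and options $\langle\sigma,-\tau\rangle$ and $\langle-\tau,\sigma\rangle$.
- The **scale test** has the move $\langle\sigma,-\sigma,y\rangle$, and options $\langle-2\tau,\tau,-Y\rangle$ and $\langle\tau,-2\tau,0\rangle$.
- The **capacity test** has the move $\langle E,-E\rangle$, and options $\langle-2e,e\rangle$ and $\langle E,-2E\rangle$.
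- Each ratio condition $A<B$ has a **ratio test**. Its moves are $\langle\alpha,-\alpha'\rangle$ for each $\alpha'/\alpha\in A$, and $\langle-\beta,\beta'\rangle$ for each $\beta'/\beta\in B$. For each move $g$ it has the option $g-y\mathbf1$.
- Each gap condition $\langle\xi,\delta\rangle$ has a **gap test**. Its moves are $g_1=\langle z_\xi,-z_\xi,2y\rangle$ and $g_2=\langle-e,e,2y\rangle$. Its options are
$$g_1-y\mathbf1,\qquad g_2-y\mathbf1,\qquad\langle-2z_\delta,z_\delta,-2e\rangle-y\mathbf1 .$$

### 4.3 The language

A domain value is a pair $\langle o,G\rangle$. Its **mode** $o$ is *idle*, $\star$, or an option of some test. The set $G$ is an arbitrary set of moves, which we say are **switched on**.

Each test has its own block of objectives, of size equal to its dimension. There are also two *selection* objectives and one *conflict* objective, giving $4r+3r'+11$ in all. The language $\Gamma_S$ contains the following functions, in which all unspecified co-ordinates are zero.

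- For each parameter $\pi$ there is a unary function $\phi_\pi$. In the block of a test $T$, the value $\phi_\pi(\langle o,G\rangle)$ is the sum of the coefficient vectors of $\pi$ in the moves of $T$ lying in $G$, and in $o$ if $o$ is an option of $T$.
- The unary function $\chi$ has value $\langle1,-1\rangle$ in the selection objectives when the mode is not idle.
- The binary function $\nu$ has value 1 in the conflict objective when both arguments have mode $\star$.

In any instance, the **weight** $w_v$ of a variable $v$ records the number of copies of each $\phi_\pi$ imposed on $v$. By linearity, $v$ contributes $g(w_v)$ to the appropriate block for each move $g$ that it has switched on. It also contributes $o(w_v)$ if its mode is an option $o$.

## 5 Robust Solutions and Hardness

**Definition 5.1** A list of weights $w^1,\dots,w^k$ **passes** a test if

$$\sum_{i\in I}o_i(w^i)+\sum_{i=1}^k\sum_gm_{g,i}\,g(w^i)\not\le0\tag{1}$$

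for every non-empty $I\subseteq\{1,\dots,k\}$, all options $o_i$ of the test, and all $m_{g,i}\in\mathbb N$. Here $g$ ranges over the moves of the test.

**Lemma 5.2** *From a $k$-robust solution of $S$ one can compute a list of $k$ weights which passes every test.*

**Proof:** Obtain integer values for the main parameters from Lemma 4.3. For each ratio condition $A<B$, choose a rational $\theta$ strictly between the fractions in $A$ and those in $B$. Every move of that ratio test has positive inner product with $\langle\theta,1\rangle$. Multiply the main parameters by a large integer, so that each of them exceeds $k$ and each such inner product exceeds $\theta+1$.

All $k$ weights have these main parameters, and have $y=1$. Choose an integer $R>2kY$, and let $w^i$ have $\sigma^i=(8R)^i$ and $\tau^i=R\sigma^i$. Then

$$\sum_{j<i}\tau^j<\sigma^i/4.\tag{2}$$

For each test, suppose that the sum in (1) is at most 0, and let $i$ be the largest element of $I$. We derive a contradiction.

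*Sign test.* Every option is positive at every $w^j$.

*Interval test.* One co-ordinate of $o_i(w^i)$ equals $\sigma^i$. By (2), the other options cannot cancel it.

*Scale test.* By the first co-ordinate and (2), no move is used with an index greater than $i$. By the third co-ordinate, at most $kY$ moves are used. Their values of $\sigma$ therefore total at most $kY\sigma^i<\tau^i/2$. The options of index below $i$ contribute more than $-\sigma^i/2>-\tau^i/2$ to each of the first two co-ordinates. But $o_i(w^i)$ contributes $\tau^i$ to one of these, which is therefore positive.

*Capacity test.* If the move or the second option is used, then the first co-ordinate is at least $E-2ke>0$. Otherwise the second co-ordinate is positive.

*Ratio tests.* Every move and every option has positive inner product with $\langle\theta,1\rangle$.

*Gap tests.* If the third option is not used, then the third co-ordinate is positive. So suppose it is used $j$ times, where $1\le j\le k$. Let $m_1$ and $m_2$ count the uses of $g_1$ and $g_2$, whether as moves or within options, and put $X=m_1z_\xi-m_2e$. The first two co-ordinates give

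$$jz_\delta-k\le X\le2jz_\delta+k.$$

Since $z_\delta>k$, we obtain $0<X<3kz_\delta\le e/\operatorname{den}(\xi)$. But $X$ is an integer multiple of $e/\operatorname{den}(\xi)$. □

**Proof of Theorem 4.2(1):** Given a graph with classes $V_1,\dots,V_k$, find a $k$-robust solution by searching through rational vectors, and apply Lemma 5.2. This takes time depending only on $k$.

Make each vertex in $V_i$ a variable of weight $w^i$, and impose $\omega_i$ copies of $\chi$ on it. Impose $\nu$ on each edge. The budget is $\langle\omega,-\omega\rangle$ in the selection objectives and zero elsewhere.

Given a multicoloured independent set, assign mode $\star$ to its vertices, make all other vertices idle, and switch off all moves. This meets the budget.

Conversely, consider an assignment within budget. By Lemma 3.1, exactly one variable in each class is not idle. Since the weights pass every test, none of these variables has an option as its mode. So they all have mode $\star$, and the conflict objective shows that they are independent. □

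## 6 An Algorithm for Arbitrary Instances

Fix an instance of $\mathrm{Pareto}(\Gamma_S)$ of size $n$. We write $\sigma_v,y_v,Y_v$, and so on, for values at the weight $w_v$. Every entry of $w_v$ is at most $n$. For an assignment $s$, let $U(s)$ be the set of variables with mode $\star$.

**Definition 6.1** An assignment $s$ is **lean** if no assignment $s'$ with $U(s')\subsetneq U(s)$ has cost at most that of $s$.

If the budget can be met, then it can be met by a lean assignment. The binary cost is determined by $U(s)$. By Lemma 2.3, it is therefore enough to compute a short list which contains $U(s)$ for every lean $s$.

An **exchange** for a test gives options of that test, as new modes, to one or more members of $U(s)$. It may also switch moves of that test on or off at any variables. It leaves the selection objectives and all other blocks unchanged, and cannot increase the conflict objective. Hence we have the following principle.

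> If $s$ is lean, then no exchange changes the block of its test by a vector which is at most 0.

**Definition 6.2** A variable is **eligible** if all options of the sign test are positive at its weight. It is **certified** if, in addition, its values $z_\zeta/e$ form a solution of $S$. The **type** of an eligible variable $v$ is $\langle\lfloor\log\sigma_v\rfloor,\lfloor\log\tau_v\rfloor\rangle$.

An eligible variable has $\tau>2\sigma\ge2$, and $1\le y<\pi\le Y$ for every main parameter $\pi$. Certification can be checked in polynomial time, because $1/\varepsilon=e/z_\varepsilon\le n$. We treat the uncertified and certified members of $U(s)$ separately.

### 6.1 Uncertified variables

**Lemma 6.3** *If $s$ is lean, then every $v\in U(s)$ is eligible, and the intervals $[\sigma_v,\tau_v]$ for $v\in U(s)$ are pairwise disjoint.*

**Proof:** A variable which is not eligible could take an option of the sign test whose value is at most 0. If the intervals of $v$ and $v'$ meet, then giving them the two options of the interval test changes its block by $\langle\sigma_v-\tau_{v'},\sigma_{v'}-\tau_v\rangle\le0$. □

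The next lemma shows that a variable with many near copies needs the mode $\star$ only if it is certified.

**Lemma 6.4** *Let $s$ be lean and let $v\in U(s)$. Let $L\ge4$ be an integer with $Y_v<Ly_v$, and put $M=3L^2$. Suppose there are $M$ variables whose values of $y$, and of each main parameter, differ from those of $v$ by at most $y_v/(4M)$. Then $v$ is certified.*

**Proof:** Call these $M$ variables *mates*; they may include $v$. Parameters without subscripts refer to $v$. For any move $g$ of a ratio or gap test, the value of $g$ at a mate differs from $g(w_v)$ by at most $y/(2M)$ in each co-ordinate.

No mate has $g$ switched on. Otherwise we could switch it off and give $v$ the option $g-y\mathbf1$. It follows that, for any option $o$ of such a test and any $m_g\in\mathbb N$ with $\sum_gm_g\le M$,

$$o(w_v)+\sum_gm_g\,g(w_v)\not\le-\tfrac y2\mathbf1.\tag{3}$$

Indeed, we could otherwise give $v$ the mode $o$ and switch each $g$ on at $m_g$ mates, with a total error of at most $y/2$ in each co-ordinate.

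Suppose a ratio condition fails at $v$, say $\alpha'/\alpha\ge\beta'/\beta$. By Dirichlet's approximation theorem there are integers $m_1,m_2$ with $1\le m_2\le2L$ and $|m_2\beta/\alpha-m_1|\le1/(2L)$. Since $0<\beta/\alpha<L$, we have $0\le m_1\le2L^2$, so $m_1+m_2\le M$. Moreover,

$$m_1\alpha-m_2\beta\le\frac{\alpha}{2L}\le\frac y2,\qquad m_2\beta'-m_1\alpha'\le\alpha'\Bigl(\frac{m_2\beta}{\alpha}-m_1\Bigr)\le\frac y2.$$

Take $m_1$ copies of $\langle\alpha,-\alpha'\rangle$ and $m_2$ copies of $\langle-\beta,\beta'\rangle$, and replace one of the latter by the corresponding option. This contradicts (3). So the ratio conditions hold. The linear conditions hold because $v$ is eligible, and Lemma 4.3 gives the inequalities of $S$.

Finally, suppose that $m_1,m_2$ violate a gap condition $\langle\xi,\delta\rangle$. Then

$$z_\delta\le m_1z_\xi-m_2e\le2z_\delta\quad\text{and}\quad m_1+m_2\le e/z_\varepsilon<e/y<L.$$

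Adding $m_1g_1+m_2g_2$ to the third option of the gap test gives a vector which is at most $-y\mathbf1$. This again contradicts (3). □

We will use the following observation several times. From any collection of positive numbers, each at most $t$ and with sum at least $t$, one can choose a subcollection with sum in $[t,2t]$.

**Lemma 6.5** *There is a constant $c$, depending only on $S$, with the following property. For each type $\langle i,j\rangle$ one can compute in polynomial time a set $N_{ij}$ of at most $2^{c(j-i)}$ variables which contains every uncertified member of $U(s)$ of that type, for every lean $s$.*

**Proof:** Put $L=2^{j-i+1}\ge4$ and $M=3L^2$. List the eligible variables with $\lfloor\log\sigma\rfloor=i$ in non-decreasing order of $y$. If there are fewer than $2L$, then let $N_{ij}$ contain them all.

Otherwise, let $F$ consist of the first $2L$, and let $y^*$ be the largest value of $y$ in $F$. Regard $y$ and the main parameters as co-ordinates in $\mathbb R^h$, where $h$ depends only on $S$. Divide the cube $[y^*,Ly^*)^h$ into at most $(4ML)^h$ cells of side $y^*/(4M)$. Let $N_{ij}$ consist of $F$ together with all variables lying in cells that contain fewer than $M$ variables. Its size is at most $2L+M(4ML)^h$, which is at most $2^{c(j-i)}$ for a suitable $c$.

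Now let $s$ be lean, and let $v\in U(s)\setminus N_{ij}$ have type $\langle i,j\rangle$. We show that $v$ is certified.

Some $L$ members of $F$ agree on whether the move of the scale test is switched on. Each has $\sigma<2^{i+1}<\tau_v$, and their values of $\sigma$ total at least $L2^i>\tau_v$. Choose a subset of them whose total lies in $[\tau_v,2\tau_v]$.

If their move were on, we could switch it off and give $v$ the option $\langle\tau,-2\tau,0\rangle$. So it is off. If $Ly^*\le Y_v$, we could switch it on and give $v$ the option $\langle-2\tau,\tau,-Y\rangle$. So $Y_v<Ly^*$.

Also $y_v\ge y^*$, since $v\notin F$. Hence $v$ lies in the cube, and $Y_v<Ly_v$. Since $v\notin N_{ij}$, its cell contains at least $M$ variables, and Lemma 6.4 applies. □

**Proposition 6.6** *One can compute in polynomial time a list of sets which includes the set of uncertified members of $U(s)$, for every lean $s$.*

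**Proof:** By Lemma 6.3, the types of these variables can be ordered so that

$$0\le i_1<j_1\le i_2<j_2\le\dots\le\log n.$$

Such a sequence is determined by two subsets of $\{0,\dots,\lfloor\log n\rfloor\}$, so there are at most $4n^2$ sequences. For each sequence, list all ways to choose one variable from each $N_{i_tj_t}$. There are at most $2^{c\sum_t(j_t-i_t)}\le n^c$ choices. □

### 6.2 Certified variables

Let $K\ge2$ be the least integer such that $E_v\le Ke_v$ for all certified $v$. Such a variable has $e_v\ge2$, so its solution of $S$ has all unknowns at most $n/2$. Hence $K\le K_S(n)+1$. It also has $E_v>e_v$, since $\kappa>1$.

**Proposition 6.7** *One can compute in time $n^{O(K\log K)}$ a list of sets which includes the set of certified members of $U(s)$, for every lean $s$.*

**Proof:** Let $Q_a$ be the set of certified variables with $\lfloor\log e\rfloor=a$, and put $\lambda=\lceil\log K\rceil+1$. Fix a lean assignment $s$, and let $J$ be the set of all $a$ such that $Q_a$ meets $U(s)$.

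*Claim 1: $|U(s)\cap Q_a|\le2K$ for every $a$.*

Otherwise, choose $v$ in this set with $e_v$ largest. The other members have $e_v/2<e\le e_v<E_v$, so their values of $e$ total more than $Ke_v\ge E_v$. Choose some of them with total $t\in[E_v,2E_v]$. Give these the option $\langle-2e,e\rangle$, and give $v$ the option $\langle E,-2E\rangle$. The capacity block changes by $\langle E_v-2t,\,t-2E_v\rangle\le0$, a contradiction.

*Claim 2: if $a'\in J$ and $a'\ge a+\lambda$, then $|Q_a|\le2^{3(a'-a)}$.*

Choose $v\in U(s)\cap Q_{a'}$. Every member of $Q_a$ has $E<K2^{a+1}\le2^{a'}\le e_v$. Suppose that their values of $E$ total at least $2E_v$. Then either those with the capacity move off, or those with it on, have total at least $E_v$.

In the first case, switch the move on at a subset with total in $[e_v,2e_v]$, and give $v$ the option $\langle-2e,e\rangle$. In the second, switch it off at a subset with total in $[E_v,2E_v]$, and give $v$ the option $\langle E,-2E\rangle$. Both exchanges contradict leanness.

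Hence $2^a|Q_a|<2E_v<4K2^{a'}$. The claim follows because $2K\le2^{a'-a}$.

Now let $a_1<\dots<a_t$ be the members of $J$ in one residue class modulo $\lambda$. By Claim 2,

$$\prod_{i=1}^t|Q_{a_i}|\le n\,2^{3(a_t-a_1)}\le n^4.$$

Hence $\prod_{a\in J}|Q_a|\le n^{4\lambda}$.

There are at most $2n$ subsets $J$ of $\{0,\dots,\lfloor\log n\rfloor\}$. For each one satisfying this inequality, list all ways to choose between 1 and $2K$ variables from every $Q_a$ with $a\in J$. There are at most $\prod_{a\in J}|Q_a|^{2K}\le n^{8K\lambda}$ choices, and by Claim 1 these suffice. □

Taking unions of one set from each of the two lists, and applying Lemma 2.3, proves Theorem 4.2(2).

## 7 From Diophantine Equations to Gap Systems

**Definition 7.1** An integer polynomial $p(t_1,\dots,t_h)$ is **admissible** if all its integer zeros have $t_1\ge1$. We write $\rho_p(n)$ for the maximum of 1 and the values of $t_1$ in integer zeros with all $|t_i|\le n$.

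We will construct a gap system in which $\kappa$ is controlled by $t_1$. A gap condition can bound a denominator, but a $k$-robust solution must satisfy that bound with a factor of $k$ to spare. We therefore cannot simply require denominators to be 1. We first encode integers in a way which tolerates this slack.

**Definition 7.2** A **denominator system** has unknowns $x_1,\dots,x_m$ ranging over the positive rationals. It consists of one equation $F(x_1,\dots,x_m)=0$, where $F$ is an integer polynomial, and some conditions of the form $\operatorname{den}(x_i)\le x_j$. A solution is **$k$-robust** if $x_1\ge k$, and $k\operatorname{den}(x_i)\le x_j$ for each of these conditions.

### 7.1 Encoding integers

We use the elliptic curve $\mathcal E:y^2=x^3-2$, with identity $O$. Every real point $R\ne O$ has first co-ordinate $x(R)>1$. The following facts are classical [17, 21, 22].

- **(E1)** The group $\mathcal E(\mathbb Q)$ is infinite cyclic. Let $P$ be a generator.
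- **(E2)** There are constants $c,c_0>0$ such that, for all integers $m\neq0$,
$$\bigl|\log\bigl(x(mP)\operatorname{den}x(mP)\bigr)-cm^2\bigr|\le c_0.$$
This is the comparison between the naive and canonical heights.
- **(E3)** For each prime power $q$, the rational points $R$ with $q\mid\operatorname{den}x(R)$, together with $O$, form a subgroup.
- **(E4)** There are a continuous group isomorphism $u:\mathcal E(\mathbb R)\to\mathbb R/\mathbb Z$ and a constant $c_1$ such that $1/c_1\le x(R)\|u(R)\|^2\le c_1$ for all $R\ne O$. Here $\|\cdot\|$ denotes distance to the nearest integer. The bounds hold because, in the Weierstrass parametrisation, $x$ has a double pole at 0 and is continuous and positive elsewhere.

**Proposition 7.3** *From an admissible polynomial $p$ one can compute a denominator system with the following properties.*

1. *If $\rho_p$ is unbounded, then there is a $k$-robust solution for every $k$.*
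2. *Every solution whose unknowns are all at most $n$ has $x_1\le c_1^2\rho_p(n)^2$.*

*The number of unknowns is bounded in terms of the degree and the number of variables of $p$.*

**Proof:** *Normal form.* Replace each variable of $p$ other than $t_1$ by a difference of two new variables. Expand, move the negative terms to the other side of the equation, and add 1 to both sides. Introduce an unknown for each coefficient and subexpression, using the same unknown for the two sides. Finally, note that $t_it_j=t_l$ is equivalent to

$$(t_i+t_j)^2+t_l^2+1^2=t_i^2+t_j^2+(t_l+1)^2.$$

We obtain equations in unknowns $t_0,t_1,\dots$, including $t_0=1$, of three kinds:

- $t_i=a$, for a positive integer $a$;
- $t_i+t_j=t_l$;
- an equality between two sums of three squares of unknowns.

Every integer zero of $p$ gives a solution in *positive* integers with the same $t_1$. Every integer solution with all $|t_i|\le n/2$ gives a zero of $p$ with the same $t_1$ and with entries of absolute value at most $n$.

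*The system.* Fix an integer $B_0\ge2$ with $\log B_0\ge c_0$. Take positive unknowns $x_1$ and $B$. For each $t_i$, take a rational point $R_i\ne O$ of $\mathcal E$, with first co-ordinate $X_i$, and positive unknowns $q_i,X_i'$. Write $H_i=q_iX_i$. We impose the following conditions.

(a) $B>B_0$, $\;X_0<B$, $\;q_0>B^{30}$ and $x_1X_1<X_0$.

(b) For each $i$, the denominators of $X_i$, $X_i'$ and $X_i+X_0$ are at most $q_i$, and $0<(X_i'-X_i)q_i^2<B$.

(c) For each equation $t_i=a$ we require $R_i=aR_0$. For each equation $t_i+t_j=t_l$ we require $R_i+R_j=R_l$.

(d) For each equality between sums of squares, the product of the three corresponding $H_i$ on the left, divided by the product of those on the right, lies strictly between $B^{-10}$ and $B^{10}$.

These conditions can be written as a denominator system. Multiplication by $a$ is given by computable rational functions which are defined at all non-torsion points. The relation $R_i+R_j=R_l$ says that there is a line $y=\alpha x+\beta$ through $R_i$, $R_j$ and $-R_l$ such that

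$$x^3-2-(\alpha x+\beta)^2=(x-X_i)(x-X_j)(x-X_l)$$

identically in $x$. Write unknowns of arbitrary sign as differences of positive ones. Introduce positive unknowns for the sums $X_i+X_0$ and for the slack in each strict inequality. Then combine all equations into one by summing squares. The number of unknowns is bounded as claimed.

*Proof of 2.* Consider any values satisfying (a) and (b), and write $R_i=m_iP$, where $m_i\ne0$. Since $X_i'-X_i\ge1/(q_i\operatorname{den}X_i)$, condition (b) gives

$$\operatorname{den}X_i\le q_i<B\operatorname{den}X_i.\tag{4}$$

By (E2), it follows that

$$-\log B\le\log H_i-cm_i^2\le2\log B.\tag{5}$$

In particular, (a) gives $cm_0^2>28\log B$.

We claim that $m_0$ divides every $m_i$. Let $g=\gcd(\operatorname{den}X_0,\operatorname{den}X_i)$ and $m'=\gcd(m_0,m_i)$. By (E3), $g$ divides $\operatorname{den}x(m'P)$. If $m_0\nmid m_i$, then $m'\le|m_0|/2$, so (E2) and (a) give

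$$\log g\le cm_0^2/4+\log B,\qquad\log\operatorname{den}X_0\ge cm_0^2-2\log B.$$

Hence $\operatorname{den}X_0/g^2>B$. But then

$$\operatorname{den}(X_i+X_0)\ge\frac{\operatorname{den}X_i\,\operatorname{den}X_0}{g^2}>B\operatorname{den}X_i>q_i,$$

contrary to (b). This proves the claim.

Now suppose that (c) and (d) hold as well, and put $t_i=m_i/m_0$. By (c), these integers satisfy the equations of the first two kinds. For an equation of the third kind, let $\eta$ be the difference between its two sides. By (5), the logarithm of the quotient in (d) is within $9\log B$ of $cm_0^2\eta$. Hence $cm_0^2|\eta|<19\log B$, which forces $\eta=0$.

If all unknowns are at most $n$, then (5) gives $cm_i^2\le3\log n$. So $t_i^2\le\frac3{28}\log n$, and hence $|t_i|\le n/2$. It follows that $1\le t_1\le\rho_p(n)$. Finally, $\|u(R_1)\|\le t_1\|u(R_0)\|$, so (E4) gives $x_1<X_0/X_1\le c_1^2t_1^2$.

*Proof of 1.* Choose a solution of the normal form in positive integers with $t_1^2>c_1^2k$. Choose an integer $B>\max\{B_0,4k^2,16c_1t_1^2\}$.

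The multiples of $P$ are dense in $\mathcal E(\mathbb R)$, so infinitely many rational points $R_0$ have $1/(4t_1)<\|u(R_0)\|<1/(2t_1)$. By (E4), all of them have $X_0<B$. Their denominators are therefore unbounded, and we choose one with $\operatorname{den}X_0>B^{30}$.

Put $R_i=t_iR_0$, $\;q_i=2k\operatorname{den}X_i$ and $x_1=k$. Since $\|u(R_1)\|=t_1\|u(R_0)\|$, we have $X_0/X_1\ge t_1^2/c_1^2>k$. So (a) and (c) hold.

Write $X_i=a/b$ in lowest terms. Choose integers $a',b'$ with $a'b-ab'=1$ and $b\le b'<2b$, and put $X_i'=a'/b'$. Then $0<(X_i'-X_i)q_i^2\le4k^2<B$. By (E3), $\operatorname{den}X_0$ divides $b$. So all three denominators in (b) are at most $2b=q_i/k$, as robustness requires.

Finally, (5) shows that each quotient in (d) lies between $B^{-9}$ and $B^9$. □

### 7.2 Replacing denominators by gaps

**Lemma 7.4** *If the gap condition $\langle\xi,\delta\rangle$ holds and $\delta<1/2$, then there is a rational $x$ with $\operatorname{den}(x)\le1/\delta$ and $|\xi-x|<(1+\xi)\varepsilon$.*

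**Proof:** By Dirichlet's theorem there are integers $a$ and $1\le q\le1/\delta$ such that $\gamma=|q\xi-a|<\delta$. Put $x=a/q$. We may assume that $\gamma>0$.

The points $jq\xi$, for integers $0\le j\le1/\gamma$, leave no gap longer than $\gamma$ in $\mathbb R/\mathbb Z$. So one of them has fractional part in $[\delta,2\delta]$. Put $m_1=jq$ and $m_2=\lfloor m_1\xi\rfloor$. The gap condition gives $1/\varepsilon<m_1+m_2\le(1+\xi)q/\gamma$. Hence $|\xi-x|=\gamma/q<(1+\xi)\varepsilon$. □

**Proposition 7.5** *From an admissible polynomial $p$ one can compute a gap system $S$ with the following properties.*

1. *If $\rho_p$ is unbounded, then $S$ has a $k$-robust solution for every $k$.*
2. *$K_S(n)=O(\rho_p(n)^2)$.*

*The numbers of unknowns and gap conditions are bounded in terms of the degree and the number of variables of $p$.*

**Proof:** Take the denominator system given by Proposition 7.3, with unknowns $x_1,\dots,x_m$ and equation $F=0$. Let $\Delta$ be the degree of $F$, and let $A$ be the sum of the absolute values of its coefficients.

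The unknowns of $S$ are $\xi_1,\dots,\xi_m,Z,\varepsilon,\delta_0$, together with an unknown $\delta_{ij}$ for each condition $\operatorname{den}(x_i)\le x_j$. We set $\kappa=\xi_1$. The gap conditions are all $\langle\xi_i,\delta_0\rangle$ and all $\langle\xi_i,\delta_{ij}\rangle$. The inequalities, before clearing denominators, are

$$\xi_1>1,\qquad\frac1Z<\xi_i<Z,\qquad\frac1Z<\delta_0<\frac12,\qquad\frac1{\xi_j}<\delta_{ij}<\frac12,$$

$$F(\xi)^2<\varepsilon^2,\qquad4\varepsilon Z^{m\Delta+3}\bigl(1+A\Delta(2Z)^\Delta\bigr)<1.$$

1. Let $x$ be a $4k$-robust solution of the denominator system. Put
$$\xi=x,\qquad\delta_{ij}=\frac1{3k\operatorname{den}(x_i)},\qquad\delta_0=\frac1{3k\max_i\operatorname{den}(x_i)}.$$
Choosing a sufficiently large rational $Z$, and then a sufficiently small rational $\varepsilon$, gives a $k$-robust solution of $S$.

2. Consider any solution of $S$, and note that $Z>2$. Applying Lemma 7.4 to $\langle\xi_i,\delta_0\rangle$ gives rationals $x_i$ with
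$$\operatorname{den}(x_i)<Z,\qquad|\xi_i-x_i|<2Z\varepsilon<\frac1{2Z^2}.$$
In particular $0<x_i<2Z$. It follows that
$$|F(x)|<\varepsilon\bigl(1+A\Delta(2Z)^\Delta\bigr)<Z^{-m\Delta}.$$
Since $F(x)$ has denominator at most $Z^{m\Delta}$, it is zero.

   Next apply Lemma 7.4 to $\langle\xi_i,\delta_{ij}\rangle$. This gives a rational within $1/(2Z^2)$ of $\xi_i$ whose denominator is less than $\xi_j<Z$. Distinct rationals with denominators below $Z$ differ by more than $1/Z^2$, so this rational is $x_i$. Thus $\operatorname{den}(x_i)<\xi_j<x_j+1/Z$. Since $\operatorname{den}(x_j)<Z$, we conclude that $\operatorname{den}(x_i)\le x_j$.

   So $x$ solves the denominator system. If all unknowns of $S$ are at most $n/2$, then every $x_i$ is at most $n$. By Proposition 7.3, $\kappa<x_1+1\le c_1^2\rho_p(n)^2+1$. □

Combining this with Theorem 4.2 gives the following result, which needs no complexity assumption.

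**Corollary 7.6** *From an admissible polynomial $p$ one can compute a language $\Gamma_p$, consisting of unary functions and one binary function, such that $\mathrm{Pareto}(\Gamma_p)$ can be solved in time $n^{O(\rho_p(n)^3)}$. This language is tractable if $\rho_p$ is bounded, and W[1]-hard otherwise. Its number of objectives is bounded in terms of the degree and the number of variables of $p$.*

## 8 Undecidability of Tractability

**Theorem 8.1** *There is a constant $d_0$ such that, if FPT ≠ W[1], then the following hold for languages with $d_0$ objectives over arbitrary finite domains.*

1. *The set of tractable languages is $\Sigma^0_2$-complete. In particular, neither this set nor its complement is recursively enumerable.*
2. *For every computable, non-decreasing, unbounded function $f$ with positive integer values, there is a language $\Gamma$ which is not tractable, but for which $\mathrm{Pareto}(\Gamma)$ can be solved in time $n^{O(f(n))}$.*
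3. *There is a language which is neither tractable nor NP-hard.*

*All three statements remain true for languages consisting of unary functions and one binary function.*

**Proof:** Let $W_0,W_1,\dots$ be a standard enumeration of the recursively enumerable sets of pairs of positive integers. By the Davis–Putnam–Robinson–Matiyasevich theorem [18], there is a single integer polynomial $p(a,t_1,\dots,t_h)$ with the following property. For each $a\in\mathbb N$, the pairs $\langle t_1,t_2\rangle$ which extend to integer zeros of $p_a=p(a,\cdot)$ are exactly the members of $W_a$.

Each $p_a$ is admissible. By Corollary 7.6, the number of objectives of $\Gamma_{p_a}$ is bounded by a constant $d_0$. Adding objectives which are identically zero, we may assume that it equals $d_0$.

1. The language $\Gamma_{p_a}$ is tractable exactly when the projection of $W_a$ onto its first co-ordinate is finite. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [23], so tractability is $\Sigma^0_2$-hard.

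   It also lies in $\Sigma^0_2$. It says that there exists a machine with a polynomial clock which answers correctly on every input, and correctness on a single input is decidable.

2. Let $F(t)$ be the least positive $n$ with $f(n)\ge t^3$, and choose $a$ so that $W_a$ is the graph of $F$. Then $\rho_{p_a}$ is unbounded and $\rho_{p_a}(n)^3\le f(n)$. Corollary 7.6 gives the result.

3. We choose $f$ by diagonalisation, in the manner of [15]. Our assumption implies P ≠ NP. Let $M_1,M_2,\dots$ be an effective list in which every Turing machine occurs infinitely often. By exhaustive search we can find lengths $2\le n_1<n_2<\dots$ such that, on some input of length $n_i$, the machine $M_i$ fails to decide SAT correctly within $n_i^{\,i}$ steps.

   Put $f(n)=\lceil\sqrt i\,\rceil$, where $i$ is least such that $n\le n_i^{\,i}$. Let $\Gamma$ be the language given by part 2.

   If $\Gamma$ were NP-hard, then for some constant $C$ a machine $M$ would decide SAT, on inputs of length $m\ge2$, within $m^{Cf(m^C)}$ steps. Choose $i$ with $M_i=M$ and $C\lceil\sqrt i\,\rceil\le i$. On inputs of length $n_i$ this bound is at most $n_i^{\,i}$, a contradiction. □

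The definition of a multimorphism in [7] applies unchanged to vector costs. One can check by a finite calculation whether a given language has a given multimorphism. This gives the following consequence.

**Corollary 8.2** *Assume FPT ≠ W[1]. There is no recursively enumerable collection of mappings $D^k\to D^k$, where $D$ and $k$ may vary, such that a language with $d_0$ objectives is tractable exactly when it has a multimorphism in the collection.*

**Proof:** Such a collection would make the tractable languages recursively enumerable. □

The same argument applies to any effectively checkable kind of finite certificate, whether for tractability or for intractability.

## 9 Conclusions and Future Work

We have shown that, under standard complexity assumptions, the classification of soft constraints does not extend from rational costs to vectors of costs. Under ETH the dichotomy fails with two objectives and three values. If FPT ≠ W[1], then tractability is undecidable for some fixed number of objectives.

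The difficulty in our languages cannot be detected by combining the objectives into one.

**Example 9.1** Consider minimising a non-negative weighted sum of the objectives of $\Gamma_S$. If a variable has $\tau\le2\sigma$, then an option of the sign test is at least as good as $\star$. Otherwise the two options of the interval test sum to a negative vector, so one of them is at least as good as $\star$. Hence $\star$ is never needed, and each variable can be optimised independently. □

Our constant $d_0$ comes from a universal polynomial, and the domains of the languages $\Gamma_{p_a}$ grow with $a$. We do not know whether tractability is decidable for two objectives, or for each fixed domain. All the languages constructed here can be solved in time $n^{O(\log n)}$, since Lemma 6.3 gives $|U(s)|\le\log n$ for every lean assignment. It remains open whether Theorem 8.1 can be proved assuming only P ≠ NP.

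## References

[1] M. Bhargava and A. Burungale. A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130, 2026.

[2] S. Bistarelli, U. Montanari, and F. Rossi. Semiring-based constraint satisfaction and optimization. *Journal of the ACM*, 44:201–236, 1997.

[3] M. Bodirsky and M. Grohe. Non-dichotomies in constraint satisfaction complexity. In *Proceedings of ICALP*, 2008.

[4] J. Brakensiek, S. Gopi, and V. Guruswami. CSPs with global modular constraints: algorithms and hardness via polynomial representations. In *Proceedings of STOC*, 2019.

[5] A.A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS*, 2017.

[6] A.A. Bulatov and D. Marx. The complexity of global cardinality constraints. *Logical Methods in Computer Science*, 6(4), 2010.

[7] D.A. Cohen, M.C. Cooper, P.G. Jeavons, and A.A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170:983–1016, 2006.

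[8] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[9] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568, 2006.

[10] N. Garcia-Fritz, H. Pasten, and X. Vidaux. Effectivity for existence of rational points is undecidable. arXiv:2311.01958, 2023.

[11] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[12] V. Kolmogorov. Testing the complexity of a valued CSP language. In *Proceedings of ICALP*, 2019.

[13] V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46:1087–1110, 2017.

[14] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *Proceedings of ICALP*, 2015.

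[15] R.E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM*, 22:155–171, 1975.

[16] A. Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639, 2025.

[17] The LMFDB Collaboration. *The L-functions and Modular Forms Database*. www.lmfdb.org.

[18] Yu.V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[19] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

[20] B. Poonen. Using elliptic curves of rank one towards the undecidability of Hilbert's Tenth Problem over rings of algebraic integers. arXiv:math/0204001, 2002.

[21] J.H. Silverman. *The Arithmetic of Elliptic Curves*. Second edition, Springer, 2009.

[22] J.H. Silverman and J. Tate. *Rational Points on Elliptic Curves*. Springer, 1992.

[23] R.I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

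[24] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

[25] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.

[26] Tractability of planar counting problems is undecidable on small domains. arXiv:2612.20631, 2026.
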